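# The gradient formula for quantum neural ODEs and PDEs from exchange symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Jin and Liu showed that the gradient of a terminal loss under parameterised Hamiltonian dynamics is a time integral of expectation values measured by a controlled-SWAP circuit. We give a simpler proof of their theorem. Two registers with the same Hamiltonian conserve the SWAP operator. When the Hamiltonians differ, its expectation changes at exactly twice the signal of the circuit, and integrating this rate gives the formula. The proof needs no sensitivity equation, no Duhamel expansion and no intermediate adjoint formula. A single argument covers mixed states, nonlinear losses and time-dependent Hamiltonians, in finite and infinite dimensions.

## I. Introduction

Continuous-time learning models are commonly trained by pairing a state that moves forward in time with an adjoint state that moves backward. This is how gradients are computed for neural ordinary differential equations [2] and in quantum optimal control [3]. On quantum hardware, the resulting expression must also be turned into a measurement. One way to do so is through parameter shifts [4, 5].

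Cao, Jin and Liu [1] found a way that keeps the adjoint state. Their quantum neural ordinary and partial differential equations (QNODEs and QNPDEs) consist of a dynamics and a loss,

$$
\partial_s\rho(s,\theta)=-i[H(s,\theta),\rho(s,\theta)],\qquad \rho(0,\theta)=\rho_0,\qquad \mathcal L_\theta=\mathcal L(\rho(T,\theta)). \tag{1}
$$

Their main theorem [1, Theorem 3] obtains $\partial\mathcal L_\theta/\partial\theta_m$ from a controlled SWAP between the adjoint and forward states. Its proof has two halves. The first solves an equation for $\partial\rho/\partial\theta_m$ and expresses the gradient through $\operatorname{tr}([\partial_{\theta_m}H,a]\rho)$, where $a$ is the adjoint state. The second expands the output of the circuit until the same trace appears.

We show that this trace can be bypassed. Let $S$ be the SWAP operator and $\mathcal C$ its controlled version. Drive one register with $H$ and the other with $H+D$. The joint Hamiltonian is exchange-symmetric apart from a term $-D\otimes\mathbf 1$, so for bounded operators

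$$
\frac{d}{ds}\langle S\rangle=\big\langle\, i[S,D\otimes\mathbf 1]\,\big\rangle,
\qquad\text{while}\qquad
i[S,D\otimes\mathbf 1]=2\,\langle+|\,\mathcal C\,(\sigma_y\otimes D\otimes\mathbf 1)\,\mathcal C\,|+\rangle. \tag{2}
$$

The circuit therefore measures the rate of change of $\langle S\rangle$. Since $\langle S\rangle$ is the overlap of the two states, its total change is proportional to the change in the linearised loss. This route has three advantages:

- **(No matching step):** The equation of motion produces the measured quantity directly, so the signal never has to be reduced to a one-register trace.
- **(No sensitivity equation):** The state is never differentiated with respect to $\theta$, and its differentiability is neither assumed nor quoted.
- **(One lemma):** The same balance law, with the identity in place of $S$, gives the estimate needed for the limit, even for unbounded Hamiltonians.

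Table I compares the two proofs.

**Table I.** Ingredients of the two proofs.

| Task | Proof in [1, Appendices A1, A2] | Present proof |
|---|---|---|
| Dynamics | Sensitivity equation, Duhamel's principle, rearrangement into a commutator trace | Balance law for $S$ |
| Output of the circuit | Four operator blocks | Two branches of one vector |
| Matching the two | Double spectral expansion | Not needed |
| Regularity of $\rho$ in $\theta$ | Taken for granted | Balance law for $\mathbf 1$ |

The tools come from earlier work. The balance law is Ehrenfest's theorem [6] with a source term. The interferometric readout and the identity $\operatorname{tr}(S(a\otimes\rho))=\operatorname{tr}(a\rho)$ are those of the SWAP test [7, 8]. Controlled-SWAP circuits with further observables on the registers appear in weak-value estimation [9].

The closest earlier idea is to pair a perturbed state with an unperturbed adjoint state, as in Krotov's method [10]. Indeed, Eq. (A2) below, once reduced to one register, is the closed-system case of the exact increment formula of Morzhin and Pechen [11, Eq. (12)]. Combining that formula with [9] would give another proof, but it would again consist of two computations that meet at the commutator trace. Our contribution is to obtain the increment from exchange symmetry, already in the form that the circuit measures.

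Section II fixes notation and hypotheses, and Section III states the balance law and the theorem. Appendix A contains the complete proof. Appendix B, which the proof does not use, describes the range of the hypotheses.

## II. Background

### A. Basic notation

The Hilbert space $\mathcal H$ is separable, inner products are antilinear in the first argument, and $\|\cdot\|_p$ is the Schatten $p$-norm. We write $\sigma_y=-i|0\rangle\langle1|+i|1\rangle\langle0|$ and $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. The Hermitian unitary $S$ exchanges two copies of $\mathcal H$, and

$$
\mathcal C=|0\rangle\langle0|\otimes\mathbf 1\otimes\mathbf 1+|1\rangle\langle1|\otimes S .
$$

We represent each density matrix by a purification, that is, a unit vector in $\mathcal H\otimes\mathcal R$. All operators, including $S$, act trivially on the reference spaces $\mathcal R$, which we omit from the notation. An unbounded operator is extended to a tensor product by closure, and its expectation is evaluated in a purification.

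If $\alpha,\psi,\psi'$ purify $a,\rho,\rho'$, then

$$
\langle\alpha\otimes\psi,\,S(\alpha\otimes\psi)\rangle=\operatorname{tr}\big(S(a\otimes\rho)\big)=\operatorname{tr}(a\rho), \tag{3}
$$

$$
\|\rho-\rho'\|_1\le2\|\psi-\psi'\|. \tag{4}
$$

The two traces in Eq. (3) agree because they are continuous and bilinear in $(a,\rho)$, and for pure states both equal the squared modulus of the overlap. For Eq. (4), take the partial trace of $|\psi-\psi'\rangle\langle\psi|+|\psi'\rangle\langle\psi-\psi'|$.

### B. Dynamics and regularity

Let $H(s,\theta)$ be self-adjoint, with $\theta\in\mathbb R^M$. Let $U_\theta(s,s')$ be its unitary propagator from time $s$ to time $s'$, so that $U_\theta(s',s)=U_\theta(s,s')^\dagger$. Fix $\theta$ and an index $m$, and put

$$
H^\varepsilon(s)=H(s,\theta+\varepsilon e_m),\qquad D^\varepsilon=H^\varepsilon-H,\qquad B(s)=\frac{\partial H(s,\theta)}{\partial\theta_m}.
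$$

A missing superscript means $\varepsilon=0$. If $B(s)$ is unbounded, it is understood to be closed and symmetric.

Given density matrices $a_T$ and $\rho_0$ with purifications $\chi$ and $\varphi$, define the backward and forward trajectories

$$
\alpha(s)=U_\theta(T,s)\chi,\qquad \psi^\varepsilon(s)=U_{\theta+\varepsilon e_m}(0,s)\varphi .
$$

They purify $a(s)=U_\theta(T,s)a_TU_\theta(T,s)^\dagger$ and $\rho^\varepsilon(s)=\rho(s,\theta+\varepsilon e_m)$.

Reference [1] leaves regularity implicit. Its proof uses the equations of motion, the differentiability of $H$, and the chain rule for $\mathcal L$. We make these three requirements precise as follows.

**Assumption 1.** For all sufficiently small $|\varepsilon|$:

1. The trajectories are absolutely continuous, and $i\dot\alpha=H\alpha$ and $i\dot\psi^\varepsilon=H^\varepsilon\psi^\varepsilon$ for almost every $s$.
2. For $u=\alpha$ and $u=\psi$, the vectors $H^\varepsilon u$ and $Bu$ are defined for almost every $s$, and $\varepsilon^{-1}D^\varepsilon u\to Bu$ in $L^1(0,T)$ as $\varepsilon\to0$.
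3. The loss is differentiable at $\rho(T)$. That is, there is a bounded Hermitian operator $\delta\mathcal L/\delta\rho$ such that, for density matrices $\sigma$,

$$
\mathcal L(\sigma)-\mathcal L(\rho(T))=\operatorname{tr}\Big(\frac{\delta\mathcal L}{\delta\rho}\big(\sigma-\rho(T)\big)\Big)+o\big(\|\sigma-\rho(T)\|_1\big).
$$

In finite dimensions, the first two conditions hold for all states whenever $H$ is measurable in time and both $H$ and $\partial_{\theta_m}H$ are bounded near $\theta$. Discontinuous pulses are therefore allowed. Appendix B verifies this and treats unbounded Hamiltonians.

## III. Gradient formula for QNODEs and QNPDEs

### A. A balance law

An observable that commutes with the generator can change only through a source term.

**Lemma 2 (Balance law).** *Let $Q$ be a bounded Hermitian operator. Let $G(s)$ be symmetric operators such that $Q$ preserves the domain of $G(s)$ and commutes with $G(s)$ there. If $v$ is absolutely continuous and $i\dot v=Gv-w$ almost everywhere, then*

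$$
\langle v,Qv\rangle\Big|_0^t=2\int_0^t\operatorname{Im}\langle w,Qv\rangle\,ds. \tag{5}
$$

*Proof.* This is the product rule; see Appendix A1. ∎

### B. The controlled-SWAP gradient formula

Applying the lemma with $Q=S$ and then with $Q=\mathbf 1$ gives the theorem.

**Theorem 3 (Cao, Jin and Liu [1, Theorem 3]).** *Suppose that the model (1) has $\delta\mathcal L/\delta\rho=A_T\,a_T$ at $\rho(T,\theta)$, where $a_T$ is a density matrix and $A_T\in\mathbb R$, both of which may depend on $\theta$. Let Assumption 1 hold for the index $m$. Define*

$$
\begin{aligned}
\mathcal V_\theta(s)&=\mathcal C\,\big(\mathbf 1\otimes U_\theta(T,s)\otimes U_\theta(0,s)\big),\\
\eta(s,\theta)&=\mathcal V_\theta(s)\,\big(|+\rangle\langle+|\otimes a_T\otimes\rho_0\big)\,\mathcal V_\theta(s)^\dagger,\\
O_m(s,\theta)&=\sigma_y\otimes\frac{\partial H(s,\theta)}{\partial\theta_m}\otimes\mathbf 1 .
\end{aligned}
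$$

*Then $\partial\mathcal L_\theta/\partial\theta_m$ exists, and*

$$
\frac{\partial\mathcal L_\theta}{\partial\theta_m}=2A_T\int_0^T\operatorname{tr}\big(O_m(s,\theta)\,\eta(s,\theta)\big)\,ds. \tag{6}
$$

*Proof.* The argument is given in Appendix A2. ∎

Two remarks follow.

- *Signed derivatives.* Suppose that $\delta\mathcal L/\delta\rho=c_0\mathbf 1+\sum_{j=1}^Jc_ja_{T,j}$, with real coefficients and with each density matrix $a_{T,j}$ satisfying Assumption 1. Summing Eq. (A4) over $j$ gives the gradient as $2\sum_jc_j\int_0^T\operatorname{tr}(O_m\eta_j)\,ds$, where $\eta_j$ is built from $a_{T,j}$. The term $c_0\mathbf 1$ drops out because states have unit trace. This recovers [1, Corollary 4].
- *Finite steps.* Equation (A2) has no remainder. For bounded Hamiltonians and an affine loss, the same circuit therefore measures the exact difference $\mathcal L_{\theta+\varepsilon e_m}-\mathcal L_\theta$. One drives the forward register with $H^\varepsilon$ and replaces $B$ by $D^\varepsilon$ in the observable.

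## IV. Summary and Outlook

The gradient formula of [1] is the integrated equation of motion of the SWAP operator. A change of parameter on one register breaks exchange symmetry, and the ancilla reads out the resulting rate of change. By Eq. (2), this accounts for both the observable $\sigma_y\otimes\partial_{\theta_m}H\otimes\mathbf 1$ and the factor $2$.

The fully continuous-time algorithm [1, Theorem 5] is deduced there from Eq. (6) by averaging over a clock register, and that deduction is unchanged. Dissipative dynamics would need a further idea, since two registers subject to the same dissipation do not in general conserve their overlap.

## References

[1] Y. Cao, S. Jin and N. Liu, *Quantum neural ordinary and partial differential equations*, arXiv:2508.18326 (2025).

[2] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, *Neural ordinary differential equations*, Advances in Neural Information Processing Systems **31** (2018).

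[3] N. Khaneja, T. Reiss, C. Kehlet, T. Schulte-Herbrüggen and S. J. Glaser, *Optimal control of coupled spin dynamics: design of NMR pulse sequences by gradient ascent algorithms*, J. Magn. Reson. **172**, 296 (2005).

[4] J. Leng, Y. Peng, Y.-L. Qiao, M. Lin and X. Wu, *Differentiable analog quantum computing for optimization and control*, arXiv:2210.15812 (2022).

[5] K. Kottmann and N. Killoran, *Evaluating analytic gradients of pulse programs on quantum computers*, arXiv:2309.16756 (2023).

[6] P. Ehrenfest, *Bemerkung über die angenäherte Gültigkeit der klassischen Mechanik innerhalb der Quantenmechanik*, Z. Phys. **45**, 455 (1927).

[7] H. Buhrman, R. Cleve, J. Watrous and R. de Wolf, *Quantum fingerprinting*, Phys. Rev. Lett. **87**, 167902 (2001).

[8] A. K. Ekert, C. Moura Alves, D. K. L. Oi, M. Horodecki, P. Horodecki and L. C. Kwek, *Direct estimations of linear and nonlinear functionals of a quantum state*, Phys. Rev. Lett. **88**, 217901 (2002).

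[9] G. Chiribella, K. Simonov and X. Zhao, *Dimension-independent weak value estimation via controlled SWAP operations*, arXiv:2311.03941 (2023).

[10] V. F. Krotov, *Global Methods in Optimal Control Theory* (Marcel Dekker, 1996).

[11] O. V. Morzhin and A. N. Pechen, *Krotov type optimization of coherent and incoherent controls for open two-qubit systems*, arXiv:2308.06119 (2023).

## Appendix A: Proofs for Section III

### 1. Proof of Lemma 2

By the product rule, for almost every $s$,

$$
\frac{d}{ds}\langle v,Qv\rangle=2\operatorname{Re}\langle\dot v,Qv\rangle=2\operatorname{Im}\langle w-Gv,Qv\rangle .
$$

The number $\langle Gv,Qv\rangle=\langle v,QGv\rangle=\langle Qv,Gv\rangle$ is real and drops out. Integration gives Eq. (5). ∎

### 2. Proof of Theorem 3

Put $\Psi^\varepsilon=\alpha\otimes\psi^\varepsilon$. Assumption 1(1) and 1(2) place each vector below in the domain of the operator applied to it, for almost every $s$.

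**Step 1: the signal.** The state $\eta(s,\theta)$ is purified by $(|0\rangle\otimes\Psi+|1\rangle\otimes S\Psi)/\sqrt2$. By the definition of $\sigma_y$,

$$
\operatorname{tr}(O_m\eta)=\operatorname{Im}\langle B\alpha\otimes\psi,\;S\Psi\rangle. \tag{A1}
$$

**Step 2: balance of $S$.** The two registers obey

$$
i\dot\Psi^\varepsilon=(H^\varepsilon\otimes\mathbf 1+\mathbf 1\otimes H^\varepsilon)\Psi^\varepsilon-D^\varepsilon\alpha\otimes\psi^\varepsilon .
$$

The operator in parentheses, taken on the intersection of the domains of its two terms, is symmetric and commutes with $S$. By Eq. (3), the expectation of $S$ is $\operatorname{tr}(a_T\rho^\varepsilon(T))$ at time $T$, and $\operatorname{tr}(a(0)\rho_0)=\operatorname{tr}(a_T\rho(T))$ at time $0$. Lemma 2 with $Q=S$ therefore gives

$$
\operatorname{tr}\big(a_T(\rho^\varepsilon(T)-\rho(T))\big)=2\int_0^T\operatorname{Im}\langle D^\varepsilon\alpha\otimes\psi^\varepsilon,\;S\Psi^\varepsilon\rangle\,ds. \tag{A2}
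$$

**Step 3: the limit.** The difference $v=\psi-\psi^\varepsilon$ satisfies $v(0)=0$ and $i\dot v=H^\varepsilon v-D^\varepsilon\psi$. Lemma 2 with $Q=\mathbf 1$ gives $\max_s\|v\|^2\le2\max_s\|v\|\int_0^T\|D^\varepsilon\psi\|\,ds$, so

$$
\max_s\|\psi^\varepsilon-\psi\|\le2\int_0^T\|D^\varepsilon\psi\|\,ds=\mathcal O(|\varepsilon|). \tag{A3}
$$

Now divide Eq. (A2) by $\varepsilon$. In the integrand, $\varepsilon^{-1}D^\varepsilon\alpha\to B\alpha$ in $L^1$, while the unit vectors $\psi^\varepsilon$ and $\Psi^\varepsilon$ converge uniformly. By Eq. (A1),

$$
\lim_{\varepsilon\to0}\frac1\varepsilon\operatorname{tr}\big(a_T(\rho^\varepsilon(T)-\rho(T))\big)=2\int_0^T\operatorname{tr}(O_m\eta)\,ds. \tag{A4}
$$

Finally, $\|\rho^\varepsilon(T)-\rho(T)\|_1=\mathcal O(|\varepsilon|)$ by Eqs. (4) and (A3). Assumption 1(3) then gives

$$
\mathcal L_{\theta+\varepsilon e_m}-\mathcal L_\theta=A_T\operatorname{tr}\big(a_T(\rho^\varepsilon(T)-\rho(T))\big)+o(|\varepsilon|),
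$$

and Eq. (6) follows from Eq. (A4). ∎

## Appendix B: Supplemental details for Section II

### 1. Models covered by the theorem

*Bounded Hamiltonians.* Let $H^\varepsilon(s)$ be strongly measurable in $s$, and let $\varepsilon^{-1}D^\varepsilon(s)\to B(s)$ strongly for almost every $s$. Suppose that $\|H(s)\|_\infty\le c(s)$ and $\|D^\varepsilon(s)\|_\infty\le|\varepsilon|c(s)$ for an integrable function $c$. The Dyson series converges and solves the integral form of Schrödinger's equation, which gives Assumption 1(1). Dominated convergence gives Assumption 1(2). The states and the dimension are arbitrary.

*An unbounded drift.* Let $H(s,\theta)=H_{\rm d}+V(s,\theta)$, where $H_{\rm d}$ is any self-adjoint operator and $V$ is as in the previous case. Put $W(s)=e^{isH_{\rm d}}$. Apply Theorem 3 to the bounded Hamiltonian $WVW^\dagger$ and the loss $\sigma\mapsto\mathcal L(W(T)^\dagger\sigma W(T))$. This leaves $\mathcal L_\theta$ unchanged. Since $\mathbf 1\otimes W\otimes W$ commutes with $\mathcal C$, both $\eta$ and $O_m$ are conjugated by this unitary, and $\operatorname{tr}(O_m\eta)$ is unchanged too. Hence Eq. (6) holds for the original model, again for arbitrary states.

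*Unbounded controls.* Let $H(s,\theta)$ be a self-adjoint extension of $\sum_{k=1}^Kf_k(s,\theta)H_k$, the ansatz of [1]. Here the $H_k$ are self-adjoint, and the sum is defined on the intersection of their domains, assumed dense. Suppose that the equations of motion hold in the sense of Assumption 1(1), that the $f_k$ are measurable in $s$, and that $\partial_{\theta_m}f_k$ is bounded near $\theta$. Suppose also that the second moments

$$
\|H_k\alpha(s)\|^2=\operatorname{tr}(H_k^2a(s)),\qquad \|H_k\psi(s)\|^2=\operatorname{tr}(H_k^2\rho(s))
$$

are bounded on $[0,T]$. For $u=\alpha,\psi$ we have

$$
\varepsilon^{-1}D^\varepsilon u=\sum_{k=1}^K\frac{f_k(s,\theta+\varepsilon e_m)-f_k(s,\theta)}{\varepsilon}\,H_ku,
$$

so dominated convergence gives Assumption 1(2). These moment bounds concern only the two unperturbed trajectories.

### 2. Some regularity is necessary

*The states.* Take $T=1$, $H=\theta\hat x$ on $L^2(\mathbb R)$, and $a_T=\rho_0=|\varphi\rangle\langle\varphi|$ with $|\varphi(x)|^2=1/(\pi(1+x^2))$. For the linear loss $\mathcal L(\sigma)=\operatorname{tr}(a_T\sigma)$,

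$$
\mathcal L_\theta=\Big|\int_{\mathbb R}\frac{e^{-i\theta x}}{\pi(1+x^2)}\,dx\Big|^2=e^{-2|\theta|},
$$

which has no derivative at $\theta=0$. Any version of the theorem with unbounded controls must therefore restrict the states.

*The loss.* Directional derivatives alone do not justify the chain rule. For a qubit, take $T=1$, $H=\theta\sigma_y$ and $\rho_0=|0\rangle\langle0|$. Let $\mathcal L(\sigma)=\|\sigma-\rho_0\|_1$ for pure $\sigma$, and $\mathcal L(\sigma)=0$ otherwise. A line meets the Bloch sphere at most twice, so every feasible directional derivative at $\rho_0$ vanishes. Yet $\mathcal L_\theta=2|\sin\theta|$ has no derivative at $\theta=0$. This is why Assumption 1(3) is stated as a first-order expansion.
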